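\documentclass[10pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[colorlinks=true]{hyperref}

\numberwithin{equation}{section}
\setlist{nosep,leftmargin=*}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Spec}{Spec}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\C}{\mathbb C}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
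\newcommand{\cT}{\mathcal T}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{A Fourth-Moment Rank--Entropy Law for Random Matrices\\
with Dependent Companions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study polynomials in random matrices and in companion matrices that may
depend on them arbitrarily. The random matrices are built from independent
centered unordered-pair atoms of finitely many types, with finite fourth moment
$m_4$. The companions are contractions chosen, after the random matrices have
been seen, from a deterministic class. Fix a self-adjoint polynomial and $t>0$,
and let $H_n\ge\log n$ bound the metric entropy of the class at a scale
proportional to $t$. With probability tending to one, and simultaneously over
the class, all but $O(m_4H_n/(t^4n))$ eigenvalues lie within $t$ of the
positions they would occupy had the companions been fixed in advance. For
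corners of one infinite array this holds almost surely for large $n$. When the
chosen companions converge strongly together with the type projections, it
bounds the number of outliers from the free spectrum. For diagonal companions
that number is bounded independently of $n$, and in general the order $H_n/n$
is optimal. The proof rests on a decoupling theorem: given side information
with mutual information $I$, the matrices differ from a copy independent of it
by a term of small norm and a term of expected rank $O(I/n)$, outside an event
of vanishing probability. The same coupling gives a dimension-free
concentration inequality for sums of independent bounded matrices that needs no
convexity. For a Hermitian matrix with independent entries bounded by
$n^{-1/2}$, every function that is $1$-Lipschitz in operator norm has tails
$2\exp(-cn\min\{t^2,t^4\})$, and the exponent $4$ is sharp.
\end{abstract}

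\medskip
\noindent\textit{2020 Mathematics Subject Classification.}
60B20, 60E15, 46L54.

\noindent\textit{Keywords.}
Strong convergence; dependent companions; outliers; fourth moment;
transport--entropy inequality; concentration of measure.

\section{Introduction}
\label{sec:intro}

A tuple of random matrices converges strongly when the normalized trace and the
operator norm of every fixed noncommutative polynomial converge. For
self-adjoint polynomials this excludes eigenvalues away from the limiting
spectrum. The theory starts with Haagerup and Thorbj{\o}rnsen \cite{HT05}, and
it allows the random matrices to be adjoined to deterministic ones, called
companions \cite{Mal12,BC17}. Xiang and Zhang \cite{XZ26} recently proved such
a theorem under a fourth-moment assumption for matrices whose transposed
entries are correlated and whose indices carry finitely many types.

In these results the companions are fixed before the random matrices are drawn.
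In many models the order is reversed. The Hessian of a random loss at a
minimizer contains a diagonal matrix computed from the data. The Jacobian of a
neural network contains diagonal matrices computed from the weights. The
stability of an ecological equilibrium involves the submatrix of those species
that the interactions themselves have allowed to survive. Strong convergence
can fail in such situations: for every Wigner matrix with four moments, one can
select a principal submatrix of linear size whose norm exceeds the free
prediction (Proposition~\ref{prop:sharp}).

We ask how large this failure can be when nothing is known about the selection
mechanism. The answer is governed by the amount of information in the
companions. Up to a constant factor, each outlier costs $n$ bits.

\subsection*{Main contribution}

The first result is a \emph{rank--entropy law} (Theorem~\ref{thm:main}). Take
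the pair-atom model of \cite{XZ26}, with fourth moment $m_4<\infty$, and any
deterministic class $\cA_n$ of tuples of contractions. Let $H_n(\delta)$ be
$\log n$ plus the metric entropy of $\cA_n$ in operator norm at scale $\delta$.
For a fixed self-adjoint polynomial and fixed $t>0$, with high probability and
simultaneously for all $A\in\cA_n$, at most
\[
  C\,\frac{m_4\,H_n(ct)}{t^4\,n}
\]
eigenvalues differ by more than $t$ from their medians, the medians being
computed with $A$ held fixed. Suppose now that the selected companions converge
strongly together with the type projections. Entropy $o(n)$ at every scale then
gives strong convergence, and entropy $o(n^2)$ gives convergence of traces. In
between, the number of outliers is $O(H_n/n)$, and this order is attained.

Diagonal matrices have entropy of order $n$. Hence a strongly convergent
diagonal companion creates only boundedly many outliers at each fixed distance,
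whether it comes from an algorithm, from a global optimization problem, or from
an adversary. For nonnormal polynomials we obtain the same order for the number
of eigenvalues away from the polynomial hull of the limiting spectrum.

The second result explains the first. Let $\Theta$ be any random object whose
mutual information with the matrices $X$ is $I$. Under the same fourth-moment
assumption, Theorem~\ref{thm:decoupling} constructs a copy $X'$ of $X$ that is
independent of $\Theta$ and satisfies, outside an event of vanishing
probability,
\[
  X-X'=(\text{norm at most }\eps)
  +\bigl(\text{expected rank }O(m_4I/(\eps^4n))\bigr).
\]
No polynomial enters this statement.

The third result is a concentration inequality. For independent bounded
entries, Talagrand's inequality controls \emph{convex} Lipschitz functions.
Interior eigenvalues, norms of polynomials and distances between spectra are
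not convex, and convexity cannot be dropped for the Hilbert--Schmidt metric.
Theorem~\ref{thm:conc} shows that it can be dropped for the operator norm. If a
Hermitian matrix has independent entries within $n^{-1/2}$ of their means, then
every $F$ that is $1$-Lipschitz in operator norm satisfies
\begin{equation}
  \PP\{|F(X)-\E F(X)|>t\}\le2\exp\bigl(-cn\min\{t^2,t^4\}\bigr),
  \qquad t>0,
  \label{eq:wigner-conc}
\end{equation}
with an absolute constant $c>0$. The exponent $4$ is sharp for random signs.
The general inequality applies to any sum of independent bounded Hermitian
matrices and does not involve the dimension.

\subsection*{Relation to previous work}

For deterministic companions, strong convergence under four moments is due to
Belinschi and Capitaine \cite{BC17} for Wigner matrices and to Xiang and Zhang
\cite{XZ26} for the model used here. Anderson \cite{And13} treated the case
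without companions. We use \cite{XZ26} to identify the free limit and to
control truncation errors.

Dependent companions have been studied for particular mechanisms. Yang
\cite{Yan20} proved that Gaussian matrices are asymptotically free, at the
level of traces, from diagonal matrices produced by a fixed tensor program. His
argument uses Gaussian conditioning in the manner of Bolthausen \cite{Bol14}.
Baron, Jewell, Ryder and Galla \cite{BJRG23} computed, by methods of
statistical physics, an outlier of the interaction matrix restricted to the
survivors of a Lotka--Volterra system. Our results assume no mechanism. They
count outliers and do not locate them. The use of mutual information to measure
adaptivity is familiar from statistics \cite{RZ20}.

For Gaussian atoms, Talagrand's transport inequality \cite{Tal96} already gives
a decoupling with $\E\norm{X-X'}_2^2=O(I/n)$ in Hilbert--Schmidt norm, from
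which a rank--entropy law follows easily. The substance of our results is
therefore the non-Gaussian case. There the Hilbert--Schmidt inequality is
false, and for a discrete law it must be replaced by an estimate in the
Schatten $4$-norm.

Talagrand's convex inequality \cite{Tal95} has been applied to linear
statistics \cite{GZ00}, to traces of polynomials \cite{MS12}, and to individual
eigenvalues. For the $j$-th eigenvalue, the exponents of Alon, Krivelevich and
Vu \cite{AKV02} and of Meckes \cite{Mec04} deteriorate like $j^{-2}$ and
$j^{-1}$, whereas \eqref{eq:wigner-conc} is uniform in $j$. Brailovskaya and
van Handel \cite{BvH24} proved concentration inequalities adapted to
resolvents. At fixed accuracy, their spectral comparison has failure
probability $\exp(-cn^{1/4})$ for bounded Wigner matrices, and
\eqref{eq:wigner-conc} improves this to $\exp(-cn)$. The scale
$\sqrt{\sigma v}$ in Theorem~\ref{thm:conc} is a worst-case version of the
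intrinsic-freeness parameter of \cite{BBvH23}.

Our coupling is a modification of the sequential coupling with which Marton
\cite{Mar96} proved Talagrand's inequality; see also Dembo \cite{Dem97}. The
entropy estimate for it is hers, as is the passage from transport to
concentration. We add two observations. The coupled coordinates are
conditionally independent, and a small amount of extra resampling keeps the
replacement laws under control. We know of no earlier concentration inequality
of the form \eqref{eq:wigner-conc} for general operator-norm Lipschitz
functions of discrete matrices.

\subsection*{Proof strategy}

The proof has three stages. First, a sample from any law of relative entropy
$H$ is turned into a sample from the product law by resampling each coordinate
$e$ with a probability $\gamma_e$, where $\E\sum_e\gamma_e^2\le2H$. Given the
first sample, these operations are independent.

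Second, we split the resulting matrix difference into its conditional mean and
a centered sum. The mean is small in Hilbert--Schmidt norm, and this is the
part that convex concentration sees. The centered sum is large in that norm.
Its conditional independence, however, gives a Schatten $4$-norm bound that is
linear in $\sum_e\gamma_e^2$. For unbounded atoms this bound involves only
empirical fourth moments of rows.

Third, the Hoffman--Wielandt inequality converts these estimates into a count
of displaced eigenvalues. Displacing $j$ of them has probability $e^{-cjn}$ on
a typical event, which permits a union bound over a net of companions.

Section~\ref{sec:model} states the results. Section~\ref{sec:tools} gives the
coupling and the matrix estimate. Section~\ref{sec:bounded} treats bounded
summands, Section~\ref{sec:fourth} the fourth-moment case, and
Section~\ref{sec:uniform} the rank--entropy law. Section~\ref{sec:scope}
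contains examples, sharpness and limitations. The external inputs are stated in
Appendix~\ref{app:inputs}.

\section{The model and main results}
\label{sec:model}

We write $\norm\cdot$ for the operator norm, $\norm\cdot_p$ for the
unnormalized Schatten norm, and $|\cdot|$ for the Euclidean norm. Eigenvalues
$\lambda_i$ of Hermitian matrices and singular values $s_i$ are listed in
decreasing order. The dilation of $Y$ is
$\widehat Y=\begin{psmallmatrix}0&Y\\Y^*&0\end{psmallmatrix}$.

\subsection{Pair atoms and classes of companions}

The random matrices are those of \cite{XZ26}. Fix $d,r,m\ge1$. Each index $i$
has a deterministic type $\theta(i)\in[r]$, and each type has a positive
limiting frequency. Let $P_n=(P_{1,n},\dots,P_{r,n})$ be the corresponding
diagonal projections. The atoms
\[
  V_{ij}=\bigl(\xi^{(1)}_{ij},\dots,\xi^{(d)}_{ij},
  \xi^{(1)}_{ji},\dots,\xi^{(d)}_{ji}\bigr)\in\C^{2d},\qquad i<j,
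\]
are independent, and $V_{ij}$ has a centered law $\mu^{\theta(i)\theta(j)}$.
Swapping the two halves of $\C^{2d}$ carries $\mu^{ab}$ to $\mu^{ba}$. We
assume
\begin{equation}
  0<m_4:=\max_{a,b}\int|z|^4\,d\mu^{ab}(z)<\infty .
  \label{eq:m4}
\end{equation}
The diagonal vectors $(\xi_{ii}^{(\kappa)})_{\kappa\le d}$ are further
independent atoms. They are centered and square integrable, and their laws
depend only on $\theta(i)$. Put
\[
  X_{\kappa,n}=n^{-1/2}(\xi^{(\kappa)}_{ij})_{i,j\le n},\qquad
  X_n=(X_{1,n},\dots,X_{d,n}).
\]
The model is \emph{nested} if all sizes are corners of one infinite array. It
includes real and complex Wigner, i.i.d.\ and elliptic matrices.

If $A_n$ is deterministic and $(P_n,A_n)$ converges strongly to $(p,a)$, then
$(P_n,A_n,X_n)$ converges strongly to a tuple $(p,a,x)$, where $x$ is the
covariance-matched free family; see (I1) in Appendix~\ref{app:inputs}. Strong
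limits are always taken in a $C^*$-probability space with a faithful trace
$\tau$. We set $M=1+\max_\kappa\norm{x_\kappa}$. This number depends only on
the covariances and the type frequencies.

Let $\cA_n$ be a nonempty deterministic set of $m$-tuples of $n\times n$
contractions, with the metric $\max_j\norm{A_j-A_j'}$. If $N(\cA_n,\delta)$ is
the least size of a $\delta$-net contained in $\cA_n$, define
\[
  H_n(\delta)=\log n+\log N(\cA_n,\delta).
\]

\subsection{The rank--entropy law}

Fix a self-adjoint $*$-polynomial $Q$ with coefficients in $M_q(\C)$. For a
deterministic tuple $A$ and $i\le qn$, let $\bar\lambda_i(A)$ be a median of
$\lambda_i(Q(P_n,A,X_n))$.

\begin{theorem}[Rank--entropy law]
\label{thm:main}
There are $C,c>0$, depending only on $Q,d,r,m$ and $M$, with the following
property. In the nested model, almost surely, for every $t>0$ and all
sufficiently large $n$,
\begin{equation}
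  \sup_{A\in\cA_n}
  \#\bigl\{i:|\lambda_i(Q(P_n,A,X_n))-\bar\lambda_i(A)|>t\bigr\}
  \le C\,\frac{m_4\,H_n(ct)}{t^4\,n}.
  \label{eq:main}
\end{equation}
Without nesting, \eqref{eq:main} holds for each fixed $t$ with probability
tending to one.
\end{theorem}

The theorem does not require the companions to converge. When they do, the
medians can be replaced by the free limit. Recall that the polynomial hull of a
compact subset of $\C$ is obtained by filling in its bounded holes.

\begin{corollary}[Strong convergence up to rank $H_n/n$]
\label{cor:strong}
Fix a matrix-valued $*$-polynomial $Q$. In the nested model there is an event
of probability one on which the following holds for every sequence
$A_n\in\cA_n$ such that $(P_n,A_n)$ converges strongly. The sequence and its
limit $(p,a)$ may depend on the outcome. Write $Q_n=Q(P_n,A_n,X_n)$ and
$Q_\infty=Q(p,a,x)$.
\begin{enumerate}[label=\textup{(\roman*)}]
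\item If $Q$ is self-adjoint and $t>0$, then for large $n$ at most
$Cm_4H_n(ct)/(t^4n)$ eigenvalues of $Q_n$ are at distance more than $t$ from
$\Spec Q_\infty$. Here $C,c$ depend only on $Q,d,r,m,M$.
\item For any $Q$ and $t>0$ there are $C',c'>0$, which may depend on $t$ and on
$Q_\infty$, such that for large $n$ at most $C'H_n(c')/n$ eigenvalues of $Q_n$,
counted with algebraic multiplicity, are at distance more than $t$ from the
polynomial hull of $\Spec Q_\infty$.
\item If $H_n(\delta)=o(n^2)$ for every $\delta>0$, then the normalized trace
of $Q_n$ converges to that of $Q_\infty$. If $H_n(\delta)=O(n)$ for every
$\delta>0$, then
\[
  \lim_{j\to\infty}\limsup_{n\to\infty}
  \bigl|s_j(Q_n)-\norm{Q_\infty}\bigr|=0 .
\]
If $H_n(\delta)=o(n)$ for every $\delta>0$, then
$\norm{Q_n}\to\norm{Q_\infty}$.
\end{enumerate}
\end{corollary}

\subsection{Decoupling from side information}

For a matrix $\Delta$ and $\eps>0$, put
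\begin{equation}
  \Psi_\eps(\Delta)=\sum_i(s_i(\Delta)-\eps)_+^2
  =\min\{\norm L_2^2:\norm{\Delta-L}\le\eps\}.
  \label{eq:psi}
\end{equation}
The equality follows from $s_i(\Delta)\le\eps+s_i(L)$, the minimum being
attained by soft thresholding of singular values. Note that $\Delta$ is the sum
of a matrix of norm at most $2\eps$ and a matrix of rank at most
$\Psi_\eps(\Delta)/\eps^2$.

\begin{theorem}[Decoupling under four moments]
\label{thm:decoupling}
There is $C_0=C_0(d,r)$ with the following property. Let $\Theta_n$ be a random
element of a standard Borel space, whose mutual information $I_n$ with $X_n$ is
finite. On an extension of the probability space there is a tuple $X_n'$,
distributed as $X_n$ and independent of $\Theta_n$, such that for every
$\eps>0$ there are events $\cE_n$ with $\PP(\cE_n)\to1$ and, for large $n$,
\begin{equation}
  \E\Bigl[\one_{\cE_n}\sum_{\kappa=1}^d
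  \Psi_\eps(X_{\kappa,n}-X'_{\kappa,n})\Bigr]
  \le C_0\,\frac{m_4\,I_n}{\eps^2\,n}.
  \label{eq:decoupling}
\end{equation}
\end{theorem}

\subsection{Concentration without convexity}

The last theorem concerns a general sum $Z=\sum_{e=1}^\ell Z_e$ of independent
random Hermitian matrices of any common size. The means are arbitrary. Assume
that $Z_e$ takes values in a bounded Borel set, and let $\cD_e$ consist of all
differences of two elements of that set. Define
\begin{equation}
  \sigma^2=\sup_{D_e\in\cD_e}\Bigl\lVert\sum_eD_e^2\Bigr\rVert,
  \qquad
  v=\sup_{D_e\in\cD_e}\ \sup_{\sum_ea_e^2\le1}
  \Bigl\lVert\sum_ea_eD_e\Bigr\rVert_2 ,
  \label{eq:parameters}
\end{equation}
where the $a_e$ are real.

\begin{theorem}[Transport and concentration in operator norm]
\label{thm:conc}
Let $(\widetilde Z_e)_e$ have any joint law of relative entropy $H<\infty$ with
respect to the law of $(Z_e)_e$, and put $\widetilde Z=\sum_e\widetilde Z_e$.
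There is a coupling in which $\widetilde Z-Z=\Delta_\infty+\Delta_2+\Delta_4$
with
\begin{equation}
  \norm{\Delta_\infty}\le v,\qquad
  \E\norm{\Delta_2}_2^2\le2v^2H,\qquad
  \E\norm{\Delta_4}_4^4\le12\sigma^2v^2H .
  \label{eq:transport}
\end{equation}
Consequently, if a real function $F$ satisfies $|F(Y)-F(Y')|\le\norm{Y-Y'}$ for
all $Y,Y'$, then for every $u>0$,
\begin{equation}
  \PP\Bigl\{|F(Z)-\E F(Z)|>v+v\sqrt{2u}+2\sqrt{\sigma v}\,u^{1/4}\Bigr\}
  \le2e^{-u}.
  \label{eq:conc}
\end{equation}
\end{theorem}

For a Hermitian matrix whose entries on and above the diagonal are independent
and satisfy $|Z_{ij}-\E Z_{ij}|\le b_{ij}=b_{ji}$, one has
\[
  v\le2\sqrt2\max_{i,j}b_{ij},\qquad \sigma^2\le4\max_i\sum_jb_{ij}^2 .
\]
Taking $b_{ij}=n^{-1/2}$ and $u=cn\min\{t^2,t^4\}$ gives
\eqref{eq:wigner-conc}. Indeed, the claim is trivial when $u\le\log2$, and
otherwise the first term $v$ in \eqref{eq:conc} is absorbed by the second.

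\section{A conditionally independent coupling and a matrix estimate}
\label{sec:tools}

\subsection{The coupling}

\begin{lemma}
\label{lem:coupling}
Let $\mu=\mu_1\otimes\dots\otimes\mu_\ell$ be a product probability measure on
a product of standard Borel spaces, and let $\nu$ have relative entropy
$H=H(\nu\,|\,\mu)<\infty$. There are measurable functions
$\gamma_e(\omega)\in[0,1]$ and probability kernels $\eta_e(\omega,\cdot)$ with
the following properties.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Draw $\omega\sim\nu$. Given $\omega$, and independently for different
$e$, put $\omega_e'=\omega_e$ with probability $1-\gamma_e(\omega)$, and
otherwise draw $\omega_e'$ from $\eta_e(\omega,\cdot)$. Then $\omega'\sim\mu$.
\item $\E\sum_e\gamma_e(\omega)^2\le2H$.
\item $\int\varphi\,d\eta_e(\omega,\cdot)\le2\norm\varphi_{L^2(\mu_e)}$ for
every measurable $\varphi\ge0$.
\end{enumerate}
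\end{lemma}

\begin{proof}
Fix $e$ and $\omega_{<e}=(\omega_1,\dots,\omega_{e-1})$. Let $f$ be the
density, with respect to $\mu_e$, of the conditional law of $\omega_e$ under
$\nu$. Define
\[
  a=\norm{(1-f)_+}_{L^2(\mu_e)},\qquad
  \gamma_e=\max\Bigl\{a,\,1-\frac1{f(\omega_e)}\Bigr\},\qquad
  g=\bigl(1-(1-a)f\bigr)_+ .
\]
Viewing $\gamma_e$ as a function of $\omega_e$, we have
$(1-\gamma_e)f=\min\{(1-a)f,1\}=1-g$. Hence
\[
  G:=\int g\,d\mu_e=\int\gamma_ef\,d\mu_e\ge a .
\]
Set $\eta_e=G^{-1}g\,\mu_e$ if $G>0$, and $\eta_e=\mu_e$ otherwise. Since
$g\le a+(1-f)_+$, we have $\norm g_{L^2(\mu_e)}\le2a\le2G$. The
Cauchy--Schwarz inequality gives (iii).

For (i), realize $\omega_e'$ as a function of $\omega_{\le e}$ and a uniform
variable $\zeta_e$, where the $\zeta_e$ are independent of each other and of
$\omega$. Condition on $(\omega_{<e},\zeta_{<e})$. Then $\omega_e$ still has
law $f\mu_e$, and $\eta_e$ is fixed. The conditional law of $\omega_e'$ is
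therefore $(1-g)\mu_e+G\eta_e=\mu_e$. The conditioning variables determine
$\omega'_{<e}$, so $\omega'\sim\mu$.

For (ii), the function $h(s)=s\log s-s+1$ satisfies $h(1)=h'(1)=0$ and
$h''(s)=1/s$. Thus $(s-1)^2/\max\{s,1\}\le2h(s)$, and
\[
  \int\gamma_e^2f\,d\mu_e
  \le a^2+\int_{\{f>1\}}\frac{(f-1)^2}{f}\,d\mu_e
  =\int\frac{(f-1)^2}{\max\{f,1\}}\,d\mu_e
  \le2\int f\log f\,d\mu_e .
\]
Average over $\omega_{<e}$, sum over $e$, and use the chain rule for relative
entropy.
\end{proof}

With $a$ replaced by $0$, this is Marton's coupling. The term $a$ is included
to obtain (iii), which is needed only for unbounded atoms.

\subsection{A dimension-free fourth-moment estimate}

We use the following consequence of eigenvalue monotonicity: if $Y\le Y'$ are
Hermitian, then $\norm{Y_+}_2\le\norm{Y'}_2$.

\begin{lemma}
\label{lem:matrix}
Let $C_1,\dots,C_\ell$ be independent centered Hermitian matrices with
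$\norm{C_e}\le R$. Put $S=\sum_eC_e$ and $U=\sum_e\E C_e^2$. Then
\[
  \E\sum_i(s_i(S)-R)_+^4\le6\norm U_2^2 .
\]
\end{lemma}

\begin{proof}
Write $S^2=W+N$, where $W=\sum_eC_e^2$ and $N=\sum_{e<f}(C_eC_f+C_fC_e)$.
Independence gives
\[
  \sum_{e\ne f}\E\norm{C_eC_f}_2^2
  =\sum_{e\ne f}\Tr\bigl(\E C_e^2\,\E C_f^2\bigr)\le\norm U_2^2 .
\]
The summands of $N$ are orthogonal in $L^2$, because two different pairs always
leave one centered factor unmatched. Hence $\E\norm N_2^2\le2\norm U_2^2$.

Let $Y=(C_1\ \cdots\ C_\ell)$ be the block row, so that $W=YY^*$. The diagonal
blocks of $Y^*Y$ are at most $R^2$. Its off-diagonal part $O$ has blocks
$C_eC_f$, so $\E\norm O_2^2\le\norm U_2^2$. Since $Y^*Y-R^2\le O$, and $YY^*$
and $Y^*Y$ have the same nonzero eigenvalues,
$\norm{(W-R^2)_+}_2\le\norm O_2$.

Finally, $S^2-R^2\le(W-R^2)_++N$, and therefore
\[
  \E\norm{(S^2-R^2)_+}_2^2\le(1+\sqrt2)^2\norm U_2^2\le6\norm U_2^2 .
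\]
The lemma follows from $(s-R)_+^2\le(s^2-R^2)_+$.
\end{proof}

Subtracting $R$ removes the terms $\sum_e\E\Tr C_e^4$ from the fourth moment of
$S$. Those terms would introduce a dependence on the dimension.

\section{Concentration for bounded summands}
\label{sec:bounded}

\begin{proof}[Proof of Theorem~\ref{thm:conc}]
Apply Lemma~\ref{lem:coupling} with $\omega_e=\widetilde Z_e$ and
$\omega_e'=Z_e$. Condition on $\omega$, and write
\[
  \widetilde Z-Z=B+S,\qquad B=\E[\widetilde Z-Z\mid\omega],\qquad
  S=\sum_eC_e,\qquad C_e=\E[Z_e\mid\omega]-Z_e .
\]
The $C_e$ are conditionally independent and centered. Each is an average of
elements of $\cD_e$, so $\norm{C_e}\le v$.

Let $z_e$ be independent with laws $\eta_e(\omega,\cdot)$. Put
$D_e=\omega_e-z_e\in\cD_e$, and let $\E_z$ denote the average over the $z_e$.
Then
\[
  B=\E_z\sum_e\gamma_eD_e,\qquad
  0\le U:=\sum_e\E[C_e^2\mid\omega]\le\E_z\sum_e\gamma_eD_e^2 .
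\]
The first identity gives $\norm B_2^2\le v^2\sum_e\gamma_e^2$. To estimate $U$,
use $\Tr D_e^2D_f^2\ge0$ and $2\gamma_e\gamma_f\le\gamma_e^2+\gamma_f^2$:
\[
  \Bigl\lVert\sum_e\gamma_eD_e^2\Bigr\rVert_2^2
  \le\sum_e\gamma_e^2\Tr\Bigl(D_e^2\sum_fD_f^2\Bigr)
  \le\sigma^2v^2\sum_e\gamma_e^2 .
\]
By Jensen's inequality, $\norm U_2^2$ obeys the same bound. Set
\[
  \Delta_2=B,\qquad \Delta_4=\operatorname{sgn}(S)(|S|-v)_+,\qquad
  \Delta_\infty=S-\Delta_4 .
\]
Lemma~\ref{lem:matrix}, applied conditionally, and
Lemma~\ref{lem:coupling}(ii) prove \eqref{eq:transport}.

Let $t$ be the threshold in \eqref{eq:conc}, and suppose that the event
$\{F(Z)>\E F(Z)+t\}$ has probability greater than $e^{-u}$. Conditioning on it
gives a law of relative entropy $H<u$. The operator norm is dominated by every
Schatten norm, so \eqref{eq:transport} yields
\[
  t<\E F(\widetilde Z)-\E F(Z)\le\E\norm{\widetilde Z-Z}
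  \le v+v\sqrt{2H}+(12\sigma^2v^2H)^{1/4}\le t .
\]
This is a contradiction. The lower tail follows by considering $-F$.
\end{proof}

\section{Decoupling at the fourth-moment threshold}
\label{sec:fourth}

Let $\omega$ denote the collection of all atoms of size $n$, diagonal ones
included, and let $\mu_n$ be its product law. Write $X_\kappa(\omega)$ for the
resulting matrices, and put
\[
  D_\eps(\omega,\omega')=\sum_{\kappa=1}^d
  \Psi_\eps\bigl(X_\kappa(\omega)-X_\kappa(\omega')\bigr).
\]

\subsection{Typical configurations}

Fix $\eps>0$ and choose the truncation level
\begin{equation}
  K=24r^2\sqrt{m_4}/\eps .
  \label{eq:K}
\end{equation}
For $z\in\C^{2d}$ put $z^K=z\one_{\{|z|\le K\}}$. Let $X_\kappa^{(K)}$ be the
matrix with zero diagonal built from the atoms $V_{ij}^K-\E V_{ij}^K$. Define
$\cT_n=\cT_n(\eps)$ as the set of configurations such that, for all $\kappa$
and $i$,
\begin{equation}
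  \norm{X_\kappa}\le M,\qquad
  \norm{X_\kappa-X_\kappa^{(K)}}\le\frac\eps8,\qquad
  \frac1n\sum_{j\ne i}|V_{ij}^K|^4\le2m_4 .
  \label{eq:typical}
\end{equation}
Here $V_{ij}$ with $i>j$ means the atom of the pair $\{i,j\}$.

In the nested model, almost surely $\omega\in\cT_n$ for all large $n$. The
first condition follows from (I1) and the second from (I2). By Hoeffding's
inequality, the third fails for some $i$ with probability at most
$n\exp(-2nm_4^2/K^8)$, which is summable. In particular, $\mu_n(\cT_n)\to1$.

\subsection{The transport estimate}

\begin{proposition}
\label{prop:transport}
There is $C_0=C_0(d,r)$ such that, for $n\ge64K^2/\eps^2$ and every $\nu$ of
finite relative entropy, the coupling of Lemma~\ref{lem:coupling} satisfies
\[
  \E\bigl[\one_{\{\omega,\omega'\in\cT_n\}}D_\eps(\omega,\omega')\bigr]
  \le C_0\,\frac{m_4\,H(\nu\,|\,\mu_n)}{\eps^2\,n}.
\]
\end{proposition}

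\begin{proof}
Fix $\kappa$. For a pair $e=\{i,j\}$ with $i<j$ and for $w\in\C^{2d}$, let
$Z_e(w)$ be the dilation of $n^{-1/2}(w_\kappa E_{ij}+w_{d+\kappa}E_{ji})$.
This is real-linear in $w$, and
\begin{equation}
  Z_e(w)^2\le\frac{|w|^2}n\,I_2\otimes(E_{ii}+E_{jj}),\qquad
  \norm{Z_e(w)}_2^2\le\frac{2|w|^2}n .
  \label{eq:Ze}
\end{equation}
The centering constants cancel in
$X^{(K)}_\kappa(\omega)-X^{(K)}_\kappa(\omega')$, so the dilation of this
difference is
\[
  \sum_eZ_e\bigl(\omega_e^K-\omega_e'^{\,K}\bigr)=B+S .
\]
Here $B$ is the conditional mean given $\omega$, and $S=\sum_eC_e$ is a sum of
conditionally independent centered terms. They satisfy
$\norm{C_e}\le R:=2K/\sqrt n\le\eps/4$. Put $\Gamma=\sum_e\gamma_e^2$, the sum
running over off-diagonal pairs.

Different $Z_e$ occupy disjoint entries. Hence \eqref{eq:Ze} gives
\begin{equation}
  \norm B_2^2\le8K^2\,\Gamma/n .
  \label{eq:drift}
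\end{equation}

Next we bound $U=\sum_e\E[C_e^2\mid\omega]$ by a quantity that does not involve
$K$. By Lemma~\ref{lem:coupling}(iii),
$\int|z|^2\,\eta_e(\omega,dz)\le2\sqrt{m_4}$. Therefore \eqref{eq:Ze} gives
$0\le U\le I_2\otimes\diag(u_1,\dots,u_n)$, where
\[
  u_i=\frac2n\sum_{j\ne i}\gamma_{ij}
  \bigl(|\omega_{ij}^K|^2+2\sqrt{m_4}\bigr).
\]
For $\omega\in\cT_n$, the Cauchy--Schwarz inequality and the last condition in
\eqref{eq:typical} give
\[
  u_i^2\le\frac8{n^2}\Bigl(\sum_{j\ne i}\gamma_{ij}^2\Bigr)
  \sum_{j\ne i}\bigl(|\omega_{ij}^K|^4+4m_4\bigr)
  \le\frac{48m_4}n\sum_{j\ne i}\gamma_{ij}^2 .
\]
Thus $\norm U_2^2\le192\,m_4\Gamma/n$. Since $(s-\eps/2)_+\le s^2/(2\eps)$ for
$s\ge0$, Lemma~\ref{lem:matrix} yields
\begin{equation}
  \E[\Psi_{3\eps/4}(S)\mid\omega]
  \le\frac1{4\eps^2}\,\E\Bigl[\sum_i(s_i(S)-R)_+^4\Bigm|\omega\Bigr]
  \le\frac{288\,m_4\Gamma}{\eps^2n},\qquad\omega\in\cT_n .
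  \label{eq:noise}
\end{equation}

If $\omega,\omega'\in\cT_n$, the dilation of
$\Delta=X_\kappa(\omega)-X_\kappa(\omega')$ differs from $B+S$ by at most
$\eps/4$ in norm. The variational formula \eqref{eq:psi} then gives
\[
  \Psi_\eps(\Delta)=\tfrac12\Psi_\eps(\widehat\Delta)
  \le\norm B_2^2+\Psi_{3\eps/4}(S).
\]
Insert \eqref{eq:drift}, \eqref{eq:noise} and \eqref{eq:K}, use
$\E\Gamma\le2H(\nu\,|\,\mu_n)$, and sum over $\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:decoupling}]
The atoms $\omega$ and the tuple $X_n$ determine each other. Since
$I_n<\infty$, the pair $(\Theta_n,\omega)$ has a density with respect to the
product of its marginals. The conditional laws $\nu_\vartheta$ of $\omega$
given $\Theta_n=\vartheta$ satisfy $I_n=\E H(\nu_{\Theta_n}\,|\,\mu_n)$.

Apply Lemma~\ref{lem:coupling} to $\nu_{\Theta_n}$. The construction is
measurable in $\vartheta$, because its conditional densities are ratios of
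partial integrals of the joint density. Given $\Theta_n$, the configuration
$\omega'$ has law $\mu_n$. Hence $X_n'=X(\omega')$ is a copy of $X_n$
independent of $\Theta_n$, and it does not depend on $\eps$.

Take $\cE_n=\{\omega,\omega'\in\cT_n(\eps)\}$. Both configurations have law
$\mu_n$, so $\PP(\cE_n)\to1$. Averaging Proposition~\ref{prop:transport} over
$\Theta_n$ proves \eqref{eq:decoupling}.
\end{proof}

\subsection{Enlargement of sets}

\begin{corollary}
\label{cor:enlarge}
Let $n\ge64K^2/\eps^2$, and let $\cG\subset\cT_n$ be a Borel set with
$\mu_n(\cG)\ge1/3$. For every $u>0$,
\[
  \mu_n\Bigl\{\omega\in\cT_n:\
  \inf_{\omega'\in\cG}D_\eps(\omega,\omega')
  \ge\frac{3C_0m_4u}{\eps^2n}\Bigr\}\le e^{-u}.
\]
\end{corollary}

\begin{proof}
Call this set $\cB$. It is Borel, since an infimum of continuous functions is
upper semicontinuous. Suppose $\mu_n(\cB)>e^{-u}$, and let
$\nu=\mu_n(\,\cdot\mid\cB)$, so that $H(\nu\,|\,\mu_n)<u$. In the coupling,
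$\omega\in\cB$ almost surely and $\omega'\in\cG$ with probability at least
$1/3$. The expectation in Proposition~\ref{prop:transport} is then at least
$C_0m_4u/(\eps^2n)$, which contradicts that proposition.
\end{proof}

\section{Uniform control of the eigenvalues}
\label{sec:uniform}

\subsection{A continuity estimate}

For the fixed self-adjoint $Q$, write $T(\omega,A)=Q(P_n,A,X(\omega))$ and
$\lambda_i(\omega,A)=\lambda_i(T(\omega,A))$.

\begin{lemma}
\label{lem:continuity}
There is $\Lambda=\Lambda(Q,d,r,m,M)\ge1$ such that, for all
$\omega,\omega'\in\cT_n(\eps)$ and all tuples of contractions $A,A'$,
\begin{align}
  \max_i|\lambda_i(\omega,A)-\lambda_i(\omega,A')|
  &\le\Lambda\max_j\norm{A_j-A_j'},
  \label{eq:cont-A}\\
  \#\{i:|\lambda_i(\omega,A)-\lambda_i(\omega',A)|>2\Lambda\eps\}
  &\le D_\eps(\omega,\omega')/\eps^2 .
  \label{eq:cont-X}
\end{align}
\end{lemma}

\begin{proof}
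Change the letters of each monomial one at a time. All other factors have norm
at most $M$, so Weyl's inequality gives \eqref{eq:cont-A}.

For \eqref{eq:cont-X}, use \eqref{eq:psi} to write
$X_\kappa(\omega)-X_\kappa(\omega')=E_\kappa+L_\kappa$ with
$\norm{E_\kappa}\le\eps$ and
$\sum_\kappa\norm{L_\kappa}_2^2=D_\eps(\omega,\omega')$. The same telescoping
gives
\[
  T(\omega,A)-T(\omega',A)=E+L,\qquad
  \norm E\le\Lambda\eps,\qquad
  \norm L_2^2\le\Lambda^2D_\eps(\omega,\omega').
\]
Passing to Hermitian parts, we may assume that $E$ and $L$ are Hermitian. The
inequalities of Weyl and Hoffman--Wielandt give
\[
  \sum_i\bigl(|\lambda_i(\omega,A)-\lambda_i(\omega',A)|-\Lambda\eps\bigr)_+^2
  \le\Lambda^2D_\eps(\omega,\omega').
\]
Each index counted in \eqref{eq:cont-X} contributes more than
$\Lambda^2\eps^2$ to this sum.
\end{proof}

\subsection{Proof of the rank--entropy law}

Fix $\eps>0$. In the three steps below, how large $n$ must be does not depend
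on the companions.

\paragraph{Step 1: fixed companions.}
Fix $A$ and $i$. For large $n$, the set
$\cG=\{\omega'\in\cT_n:\lambda_i(\omega',A)\le\bar\lambda_i(A)\}$ has measure
at least $1/3$. If $\omega\in\cT_n$ and
$\lambda_i(\omega,A)>\bar\lambda_i(A)+2\Lambda\eps$, then \eqref{eq:cont-X}
gives $D_\eps(\omega,\omega')\ge\eps^2$ for every $\omega'\in\cG$. By
Corollary~\ref{cor:enlarge} with $u=\sqrt n$, the set of such $\omega$ has
measure at most $e^{-\sqrt n}$ for large $n$. Downward deviations are treated
in the same way. Hence the sets
\[
  \cG_n(A)=\bigl\{\omega\in\cT_n:\
  \max_i|\lambda_i(\omega,A)-\bar\lambda_i(A)|\le2\Lambda\eps\bigr\}
\]
satisfy
\begin{equation}
  \inf_A\mu_n(\cG_n(A))\ge\mu_n(\cT_n)-2qne^{-\sqrt n}\longrightarrow1 .
  \label{eq:good}
\end{equation}

\paragraph{Step 2: nearby companions.}
Suppose $\max_j\norm{A_j-A_j'}\le\eps$. By \eqref{eq:good}, the sets $\cG_n(A)$
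and $\cG_n(A')$ intersect for large $n$. Applying \eqref{eq:cont-A} at a common
point gives
\begin{equation}
  \max_i|\bar\lambda_i(A)-\bar\lambda_i(A')|\le5\Lambda\eps .
  \label{eq:medians}
\end{equation}

\paragraph{Step 3: the union bound.}
Take an $\eps$-net of $\cA_n$ of minimal size. For each of its points $A'$,
apply Corollary~\ref{cor:enlarge} with $\cG=\cG_n(A')$ and $u=3H_n(\eps)$. The
union of the exceptional sets has measure at most
$N(\cA_n,\eps)e^{-3H_n(\eps)}\le n^{-3}$.

Let $\omega\in\cT_n$ lie outside this union. Given $A\in\cA_n$, choose a net
point $A'$ within $\eps$ of $A$. There is $\omega'\in\cG_n(A')$ with
\[
  D_\eps(\omega,\omega')<9C_0m_4H_n(\eps)/(\eps^2n).
\]
By \eqref{eq:cont-X}, all but $9C_0m_4H_n(\eps)/(\eps^4n)$ indices satisfy
$|\lambda_i(\omega,A')-\lambda_i(\omega',A')|\le2\Lambda\eps$. For these
indices, \eqref{eq:cont-A}, the definition of $\cG_n(A')$ and
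\eqref{eq:medians} give
\[
  |\lambda_i(\omega,A)-\bar\lambda_i(A)|\le(1+2+2+5)\Lambda\eps=10\Lambda\eps .
\]

In the nested model, the Borel--Cantelli lemma and the eventual membership in
$\cT_n(\eps)$ show that this conclusion holds almost surely for large $n$.
Intersect these events over $\eps=2^{-k}$, $k\in\mathbb Z$. Given $t>0$, choose
such an $\eps$ with $t/(20\Lambda)<\eps\le t/(10\Lambda)$. Since $H_n$ is
nonincreasing in $\delta$, we obtain \eqref{eq:main} with $c=1/(20\Lambda)$ and
$C=9C_0(20\Lambda)^4$. Without nesting, the failure probability is at most
$\mu_n(\cT_n^c)+n^{-3}\to0$. This proves Theorem~\ref{thm:main}.\qed

\subsection{Passage to the free limit}

\begin{proof}[Proof of Corollary~\ref{cor:strong}]
We first record a deterministic fact about medians. Let $Q$ be self-adjoint,
and let $A_n$ be any deterministic sequence of contraction tuples such that
$(P_n,A_n)$ converges strongly. By \eqref{eq:good}, valid for every $\eps$,
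\[
  \max_i|\lambda_i(Q(P_n,A_n,X_n))-\bar\lambda_i(A_n)|\longrightarrow0
  \quad\text{in probability}.
\]
Together with (I1), this gives
\begin{gather}
  \max_i\dist\bigl(\bar\lambda_i(A_n),\Spec Q_\infty\bigr)\to0,\qquad
  \frac1{qn}\sum_i\bar\lambda_i(A_n)\to(\tr_q\otimes\tau)(Q_\infty),
  \label{eq:median-limit}\\
  \bar\lambda_i(A_n)\to\max\Spec Q_\infty\quad\text{for each fixed }i .
  \label{eq:median-top}
\end{gather}
For \eqref{eq:median-top} we use faithfulness of the trace, which places a
positive proportion of the eigenvalues in every neighborhood of
$\max\Spec Q_\infty$. No randomness remains in these statements. They therefore
apply to whichever sequence $A_n$ is selected at a given outcome.

Now let $Q$ be arbitrary. Work on the event where $\norm{X_{\kappa,n}}\le M$
eventually and Theorem~\ref{thm:main} holds for the real and imaginary parts of
$Q$ and for the dilation of $f(Q)$, for every polynomial $f$ with coefficients
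in $\mathbb Q+i\mathbb Q$. This is a countable family of conditions.

Assertion (i) follows from \eqref{eq:main}, applied with $t/2$, and
\eqref{eq:median-limit}.

For (ii), let $\Sigma$ be the polynomial hull of $\Spec Q_\infty$. By Hilbert's
lemniscate theorem (I3), after rescaling and a small change of coefficients,
there is a rational polynomial $f$ with
\[
  \max_\Sigma|f|<1<\min\{|f(z)|:\dist(z,\Sigma)\ge t\}.
\]
Replacing $f$ by a high power and using the spectral radius formula, we may
assume that $\norm{f(Q_\infty)}\le1/2$ and that the minimum is at least $2$.
Apply (i) to the dilation of $f(Q)$ at distance $1/2$. For large $n$, at most
$k_n=C''H_n(c')/n$ singular values of $f(Q_n)$ exceed $1$, and all of them are
bounded by a constant $M'\ge2$. If $j$ eigenvalues of $Q_n$ lie farther than
$t$ from $\Sigma$, Weyl's product inequality gives
\[
  2^j\le\prod_{i\le j}s_i(f(Q_n))\le(M')^{k_n}.
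\]
Thus $j\le k_n\log_2M'$.

For the first claim of (iii), we may assume that $Q$ is self-adjoint. The
eigenvalues and their medians are uniformly bounded, and for each $t$ only
$o(n)$ of them differ by more than $t$. Now use \eqref{eq:median-limit}.

For the other two claims, apply Theorem~\ref{thm:main} to $\widehat Q$, whose
largest eigenvalues are the $s_j(Q_n)$. For fixed $t$, at most a constant
number $k=k(t)$ of indices are exceptional when $n$ is large. Each of the
ranges $\{1,\dots,k+1\}$ and $\{j,\dots,j+k\}$ contains a nonexceptional index.
By \eqref{eq:median-top},
\[
  \limsup_ns_{k+1}(Q_n)\le\norm{Q_\infty}+t,\qquad
  \liminf_ns_j(Q_n)\ge\norm{Q_\infty}-t\quad\text{for every }j .
\]
Let $t\downarrow0$. If $H_n(\delta)=o(n)$ for every $\delta$, one may take
$k=0$.
\end{proof}

\section{Consequences and scope}
\label{sec:scope}

\subsection{Structured classes}

A subset of the unit ball of a real normed space of dimension $N$ has a
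$\delta$-net of size at most $(1+2/\delta)^N$. Corollary~\ref{cor:strong}
therefore gives the following orders for the number of outliers at a fixed
distance, whenever the selected companions converge strongly together with
$P_n$.
\begin{center}
\begin{tabular}{lll}
\hline
Class of companions & $H_n(\delta)$, $\delta$ fixed & Outliers\\
\hline
diagonal contractions & $O(n)$ & $O(1)$\\
contractions of bandwidth $w_n\ge1$ & $O(nw_n)$ & $O(w_n)$\\
permutation conjugates of a given tuple & $O(n\log n)$ & $O(\log n)$\\
\hline
\end{tabular}
\end{center}
The first line covers, for instance, $X_n^*D_nX_n$, $X_n+D_n$ and
$D_{1,n}X_n\cdots D_{k,n}X_n$ for fixed $k$ and bounded diagonal matrices
computed from $X_n$ by any rule. For non-self-adjoint expressions, it applies
to singular values through the dilation, and to eigenvalues through
Corollary~\ref{cor:strong}(ii).

\begin{example}[All principal submatrices]
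Take $\cA_n$ to be the set of diagonal projections, so that
$H_n(\delta)\le\log n+n\log2$. Let $X_n$ be a nested real Wigner matrix of unit
variance and finite fourth moment, and fix $\pi\in(0,1)$. Almost surely, for
every sequence of index sets with $|S_n|/n\to\pi$ and every $t>0$, the
submatrix indexed by $S_n$ eventually has at most $Cm_4t^{-4}$ eigenvalues
outside $[-2\sqrt\pi-t,\,2\sqrt\pi+t]$. Here $C$ is an absolute constant. For
a matrix with i.i.d.\ centered entries of unit variance and finite fourth
moment, the submatrix has boundedly many eigenvalues outside the disc of radius
$\sqrt\pi+t$.
\end{example}

\begin{example}[Exponential bounds for bounded atoms]
Suppose that all atoms are bounded, that $A_n$ is deterministic, and that
$(P_n,A_n)$ converges strongly. The matrix
$\bigoplus_\kappa\widehat X_{\kappa,n}$ has $\sigma=O(1)$ and $v=O(n^{-1/2})$.
For self-adjoint $Q$, the Hausdorff distance
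$d_{\rm H}(\Spec Q_n,\Spec Q_\infty)$ is Lipschitz in operator norm on the set
$\{\max_\kappa\norm{X_\kappa}\le M\}$, and it has a global Lipschitz extension.
Apply \eqref{eq:conc} to this extension and to
$\max_\kappa\norm{X_\kappa}$. Both converge in probability by (I1), so by
concentration their means converge to the same limits. Hence, for every $t>0$,
there is $c>0$ such that
\[
  \PP\{d_{\rm H}(\Spec Q_n,\Spec Q_\infty)>t\}\le e^{-cn}
  \qquad\text{for large }n .
\]
\end{example}

\subsection{Sharpness}

In the next proposition $X_n$ is a nested real symmetric Wigner matrix with
zero diagonal, unit variance and finite fourth moment. If $a$ is a projection
of trace $\pi$ that is free from a standard semicircular $x$, then
$\Spec(axa)=[-2\sqrt\pi,2\sqrt\pi]$.

\begin{proposition}
\label{prop:sharp}
\leavevmode
\begin{enumerate}[label=\textup{(\roman*)}]
\item For every entry law there are diagonal projections $A_n$, depending on
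$X_n$, such that almost surely $\tr_nA_n\to\pi\in(0,1)$ and
$\liminf_n\norm{A_nX_nA_n}>2\sqrt\pi$.
\item For every entry law and every integer sequence $1\le k_n=o(n)$, there are
classes $\cA_n$ of projections of rank $\lfloor n/2\rfloor$, with
$H_n(\delta)=O(nk_n)$ uniformly in $\delta$, such that almost surely, for large
$n$, some $A_n\in\cA_n$ gives $A_nX_nA_n$ at least $k_n$ eigenvalues above
$\sqrt2+1/6$.
\item Let the entries be uniform signs. For $0<\eps\le1/2$ and $1\le k\le n/2$
there is $\Theta_n$ with $I_n\le16\eps^4kn$ such that every copy $X_n'$
independent of $\Theta_n$ and every event $\cE$ satisfy
\[
  \E[\one_\cE\Psi_\eps(X_n-X_n')]\ge\bigl(\eps^2-2\PP(\cE^c)\bigr)k .
\]
\item For uniform signs, the term $t^4$ in \eqref{eq:wigner-conc} cannot be
replaced by $t^\alpha$ with $\alpha<4$.
\end{enumerate}
\end{proposition}

Thus diagonal companions do create outliers, the order $H_n/n$ is attained at
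every scale between $1$ and $o(n)$, and \eqref{eq:decoupling} has the correct
dependence on $I_n$, $n$ and $\eps$.

\begin{proof}
(i) For $j>\ell$ put $Y_j=\ell^{-1/2}\sum_{i\le\ell}\xi_{ij}$. By the central
limit theorem we may fix $\ell$ such that $\pi=\PP\{|Y_j|>2\}>0$. Chebyshev's
inequality gives $\pi\le1/4$. Let $A_n$ project onto the first $\ell$ indices
and those $j>\ell$ with $|Y_j|>2$. For $u=\ell^{-1/2}\sum_{i\le\ell}e_i$, the
law of large numbers gives $\tr_nA_n\to\pi$ and
\[
  |A_nX_nA_nu|^2\longrightarrow\E\bigl[Y_j^2\one_{\{|Y_j|>2\}}\bigr]>4\pi .
\]

(ii) The real $n\times k_n$ matrices with orthonormal columns have a $1/10$-net
in operator norm of size at most $21^{nk_n}$. For each net point $U$, put into
$\cA_n$ one projection of rank $\lfloor n/2\rfloor$ whose range contains that
of $U$. Choose $U$ within $1/10$ of a matrix of top $k_n$ eigenvectors of
$X_n$. Then
\[
  U^*X_nU\ge\lambda_{k_n}(X_n)-\norm{X_n}/5 ,
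\]
and the right side tends almost surely to $8/5>\sqrt2+1/6$. The min--max
principle completes the proof.

(iii) Let $\Theta_n$ consist of the products $\vartheta_{ij}=\xi_{ij}\chi_{ij}$
for $i\le k$ and $j>n/2$, where the $\chi_{ij}$ are independent signs of mean
$4\eps^2$, independent of $X_n$. Each product contributes at most $(4\eps^2)^2$
to the mutual information, so $I_n\le16\eps^4kn$. If $X_n'$ is independent of
$\Theta_n$, then
\[
  4\eps^2=\E[(\xi_{ij}-\xi_{ij}')\vartheta_{ij}]
  \le2\PP\{\xi_{ij}\ne\xi_{ij}'\}.
\]
The corresponding block $B$ of $X_n-X_n'$ therefore has
$\E\norm B_2^2\ge4\eps^2k$. Also $\norm B_2^2\le4k$ always. Since $B$ has $k$
rows, \eqref{eq:psi} gives $\norm B_2^2\le2\eps^2k+2\Psi_\eps(X_n-X_n')$.
Multiply by $\one_\cE$ and take expectations.

(iv) Put $Y=\sum_{j>1}\xi_{1j}$ and $F=(2Y_+/n)^{1/2}$. Two sign matrices with
first-row sums $Y$ and $Y'$ differ in at least $|Y-Y'|/2$ entries of that row.
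Their distance in operator norm is thus at least $(2|Y-Y'|/n)^{1/2}$. So $F$ is
$1$-Lipschitz on sign matrices, and it extends to a $1$-Lipschitz function on
all matrices. We have $\E F=O(n^{-1/4})$. For a fixed small $t>0$, Cram\'er's
theorem gives $\PP\{F>2t\}=\PP\{Y>2t^2n\}\ge e^{-Cnt^4}$ for large $n$, with an
absolute constant $C$. Now let $t\downarrow0$.
\end{proof}

The moment assumption cannot be removed either. When $\cA_n$ is a single point,
Corollary~\ref{cor:strong} includes the almost-sure convergence of
$\norm{X_n}$. For Wigner matrices this forces a finite fourth moment
\cite{BY88}.

\subsection{Limitations}

The outliers that remain are not determined by the covariance. Consider the
rule that keeps the index $1$, the multiples of $100$, and every $j$ with
$|\xi_{1j}|>2$. For uniform signs this rule is deterministic and produces no
outlier. Take instead a symmetric unit-variance law that equals $\pm10$ with
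total probability $0.009$ and is otherwise bounded by $1$. The retained
proportion is then $\pi<0.02$, while $\liminf_n|A_nX_nA_ne_1|^2\ge0.9>4\pi$.
Locating the outliers therefore requires information about both the selection
rule and the entry law.

We do not claim that the power $t^{-4}$ in \eqref{eq:main} is optimal for
counting eigenvalues; Proposition~\ref{prop:sharp}(iii) concerns the underlying
coupling. The polynomial is fixed, and the companions are uniformly bounded.
For nonnormal polynomials, eigenvalues inside bounded holes of the limiting
spectrum are not controlled.

\appendix
\section{Statements of the external inputs}
\label{app:inputs}

Theorem~\ref{thm:conc} uses nothing from this appendix. Besides the
inequalities of Hoeffding, Weyl and Hoffman--Wielandt (see \cite{Bha97} for the
last two), the other main results use the following.

\paragraph{(I1) Deterministic companions
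{\cite[Theorems 2.3 and 2.4, Corollary 8.1]{XZ26}}.}
In the model of Section~\ref{sec:model}, let $A_n$ be deterministic, and let
$(P_n,A_n)$ converge strongly to $(p,a)$ in a faithful tracial
$C^*$-probability space. There is a tuple $x$ in a reduced free-product
extension, built from free circular and semicircular sources according to the
real covariances of the $\mu^{ab}$, with the following property. For every
fixed matrix-valued $*$-polynomial $Q$, the norm and normalized trace of
$Q(P_n,A_n,X_n)$ converge to those of $Q(p,a,x)$. For self-adjoint $Q$, the
spectra converge in Hausdorff distance. Convergence is almost sure in the
nested model and in probability otherwise.

\paragraph{(I2) Truncation {\cite[Sections 6.2--6.5]{XZ26}}.}
In the nested model, for each $K>0$, almost surely
\[
  \limsup_n\max_\kappa\norm{X_{\kappa,n}-X_{\kappa,n}^{(K)}}
  \le2\sqrt2\,(r^2-r+1)\max_{a,b}
  \Bigl(\int_{|z|>K}|z|^2\,d\mu^{ab}\Bigr)^{1/2}
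  <\frac{3r^2\sqrt{m_4}}K .
\]
This is the sum of the cross-type, same-type and diagonal estimates given
there, the first two of which are consequences of the Bai--Yin theorems. They
are stated for integer $K$, and rescaling the atoms gives every $K>0$. With the
choice \eqref{eq:K}, the right side equals $\eps/8$.

\paragraph{(I3) Hilbert's lemniscate theorem {\cite[Theorem 5.5.8]{Ran95}}.}
If $\Sigma\subset\C$ is compact with connected complement and $\mathcal U$ is
an open neighborhood of $\Sigma$, there is a polynomial $f$ such that
$|f(z)|>\max_\Sigma|f|$ for all $z\notin\mathcal U$.

\end{document}
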